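# A Short Proof of Weak Convergence of Inertial Extragradient Methods for Pseudomonotone Lipschitz-Type Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khunpanuk, Pakkaranang and Panyanak proposed four extragradient methods, with summable inertial terms and self-adaptive step sizes, for equilibrium problems in a Hilbert space. We give one short, self-contained proof that all four converge weakly to a solution. The problem is assumed solvable, and the bifunction is pseudomonotone, weakly upper semicontinuous in its first argument, and convex and subdifferentiable in its second. As in the original proof, the Lipschitz-type inequality is used at the iterates, which may leave the feasible set. An explicit example shows that assuming it only on the feasible set, as the original statement does, is not enough.

## 1. Introduction

Let $\Xi$ be a nonempty closed convex subset of a real Hilbert space $\Pi$, and let $\Gamma:\Pi\times\Pi\to\mathbb R$ satisfy $\Gamma(u,u)=0$ on $\Xi$. The *equilibrium problem* asks for $z\in\Xi$ with

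$$\Gamma(z,u)\ge 0,\qquad \forall u\in\Xi. \tag{1}$$

Each iteration of the methods studied here produces an extrapolated point $v_k$, a predictor $y_k$ and a new iterate $x_{k+1}$. We work under the following conditions.

**(Γ1)** The solution set $\operatorname{sol}(\Gamma,\Xi)$ of (1) is nonempty.

**(Γ2)** If $a,b\in\Xi$ and $\Gamma(a,b)\ge0$, then $\Gamma(b,a)\le0$ (pseudomonotonicity).

**(Γ3)** There are $c_1,c_2>0$ such that the Lipschitz-type inequality

$$\Gamma(u_1,u_3)\le\Gamma(u_1,u_2)+\Gamma(u_2,u_3)+c_1\|u_1-u_2\|^2+c_2\|u_2-u_3\|^2 \tag{2}$$

holds at every triple $(u_1,u_2,u_3)=(v_k,y_k,x_{k+1})$. This is automatic if (2) holds on $\Pi$.

**(Γ4)** If $w_m\in\Xi$ and $w_m\rightharpoonup z$, then $\limsup_m\Gamma(w_m,u)\le\Gamma(z,u)$ for all $u\in\Xi$.

**(Γ5)** For each $a\in\Pi$, the function $\Gamma(a,\cdot)$ is convex and subdifferentiable on $\Pi$.

These are the conditions of Khunpanuk et al. [1], with one necessary correction. In [1], inequality (2) is assumed only on $\Xi$, but it is applied to $(v_k,y_k,x_{k+1})$ in their formulas (21) and (23), although $v_k$ need not lie in $\Xi$. Read literally, their Theorem 11 is false (Example 9 below). Condition (Γ3) is exactly what their proof uses.

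The extragradient method was extended to (1) by Tran et al. [2]. Censor et al. [3], working with variational inequalities, replaced the feasible set in the second step by a half-space. Vinh and Muu [4] added inertial terms to the method of [2], and [1] combines these features with adaptive step sizes.

The proof in [1] converts each minimization into an inner-product inequality by subdifferential calculus, and then converts back to distances by polarization. It expands the inertial term in a two-step recursion, and derives a second chain of estimates to identify the weak cluster points. The later papers [5, 6], which study other inertial rules and assume (2) on the whole space, treat the extragradient step in the same way.

It is natural to ask how much of this is needed. Our contributions are as follows.

(i) We use the fact that $y_k$ solves its subproblem over the half-space as well as over $\Xi$. Both subproblems then have the same constraint set, and the four methods become one.

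(ii) We add two comparisons of objective values to obtain a single inequality, valid at every point of $\Xi$. It gives both the distance estimate and the identification of cluster points. Optimality conditions, polarization and the second chain of estimates are not needed.

(iii) We handle both the step sizes and the inertia by one monotone-sequence argument. This removes the two-step recursion and the splitting of the step size increments into positive and negative parts. The step size parameter may be any $\mu\in(0,1)$, whereas [1] has $\mu<2-\sqrt2$.

The tools are classical, and what we contribute is their arrangement and Example 9. Lemma 1 is the three-point inequality (see Chen and Teboulle [7]). It is also the usual tool in Hadamard spaces, where Semenov and Vedel [8] study adaptive extraproximal methods. Keeping the comparison point arbitrary is familiar from Nemirovski's rate analysis [9]. Dong et al. [10] treat inertia as a summable perturbation of extragradient methods for monotone variational inequalities. Lemma 2 is due to Tan and Xu [11], and the last paragraph of the main proof is Opial's argument [12]. All of the steps that we use are proved below.

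Section 2 contains two elementary lemmas, and Section 3 proves the theorem. Section 4 gives applications, and Section 5 gives the counterexample.

## 2. Preliminaries

We write $N_\Xi(y)=\{n\in\Pi:\langle n,u-y\rangle\le0\ \ \forall u\in\Xi\}$ for the normal cone at $y\in\Xi$, and $\partial_2\Gamma(a,b)$ for the subdifferential of $\Gamma(a,\cdot)$ at $b$.

**Lemma 1.** *Let $g=\varphi+\|\cdot-v\|^2$, where $\varphi:\Pi\to\mathbb R$ is convex and $v\in\Pi$. If $y$ minimizes $g$ over a convex set $K$, then*

$$g(y)+\|u-y\|^2\le g(u),\qquad\forall u\in K.$$

*Proof.* The function $q=g-\|\cdot-y\|^2$ differs from $\varphi$ by an affine function, so it is convex. For $0<t\le1$,

$$q(y)=g(y)\le g(y+t(u-y))\le(1-t)q(y)+tq(u)+t^2\|u-y\|^2.$$

Thus $q(y)\le q(u)+t\|u-y\|^2$. Let $t\to0$. □

**Lemma 2.** *Let $a_k,t_k\ge0$ and $\sum t_k<\infty$. If $a_{k+1}\le a_k+t_k$ for all large $k$, then $\{a_k\}$ converges.*

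*Proof.* The sequence $a_k+\sum_{j\ge k}t_j$ is nonnegative and eventually nonincreasing, and its second term tends to $0$. □

## 3. Main Results

The following scheme contains the four methods of [1].

**Algorithm 1.**

**STEP 0.** Take $x_{-1},x_0\in\Pi$, $\lambda_0>0$, $\mu\in(0,1)$, and nonnegative summable sequences $\{\psi_k\}$ and $\{p_k\}$. Set $k=0$.

**STEP 1.** Pick $\zeta_k\ge0$ with $\zeta_k\|x_k-x_{k-1}\|\le\psi_k$, and put $v_k=x_k+\zeta_k(x_k-x_{k-1})$. Let $y_k$ minimize over $\Xi$ the function

$$g_k=2\lambda_k\Gamma(v_k,\cdot)+\|\cdot-v_k\|^2.$$

**STEP 2.** Either put $\Pi_k=\Xi$, or pick $\omega_k\in\partial_2\Gamma(v_k,y_k)$ with $n_k:=v_k-\lambda_k\omega_k-y_k\in N_\Xi(y_k)$ and put $\Pi_k=\{u\in\Pi:\langle n_k,u-y_k\rangle\le0\}$. Let $x_{k+1}$ minimize over $\Pi_k$ the function

$$h_k=2\lambda_k\Gamma(y_k,\cdot)+\|\cdot-v_k\|^2.$$

**STEP 3.** Put

$$r_k=\|v_k-y_k\|^2+\|x_{k+1}-y_k\|^2,\qquad d_k=\Gamma(v_k,x_{k+1})-\Gamma(v_k,y_k)-\Gamma(y_k,x_{k+1}),$$

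$$\lambda_{k+1}=\begin{cases}\min\{\lambda_k+p_k,\ \mu r_k/(2d_k)\},&d_k>0,\\ \lambda_k+p_k,&d_k\le0.\end{cases}$$

**STEP 4.** Stop if $y_k=v_k$. Otherwise increase $k$ by one and return to STEP 1.

**Remark 3.** (i) In the notation of [1], $\lambda_k=\beth_k$ and $\mu=\varkappa(2-\sqrt2-\phi)$, and their rule for $\zeta_k$ implies ours. Their Algorithms 1 and 2 use the half-space, and their Algorithms 3 and 4 use $\Pi_k=\Xi$. Their Algorithms 1 and 3 have $p_k=0$. We have doubled the objectives, which does not change the minimizers.

(ii) By (Γ5), each $\Gamma(a,\cdot)$ is finite, convex and lower semicontinuous, hence continuous. So the minimizers exist, and the subdifferential sum rule shows that a vector $\omega_k$ is available in STEP 2.

(iii) If $y_k=v_k$, then $g_k(y_k)=0$, and Lemma 1 gives $\Gamma(v_k,u)\ge0$ for all $u\in\Xi$. A run that stops has therefore found a solution. From now on we consider infinite runs.

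**Lemma 4.** *Under (Γ3), $\{\lambda_k\}$ has a positive limit, and with $\delta=(1-\mu)/2$ we have $2\lambda_kd_k\le(1-\delta)r_k$ for all large $k$.*

*Proof.* Condition (Γ3) gives $d_k\le cr_k$ with $c=\max\{c_1,c_2\}$. Hence

$$\min\{\lambda_k,\ \mu/(2c)\}\le\lambda_{k+1}\le\lambda_k+p_k .$$

The left inequality keeps $\lambda_k\ge\min\{\lambda_0,\mu/(2c)\}$, and the right one gives convergence by Lemma 2. In both cases of STEP 3 we have $2\lambda_kd_k\le\mu(\lambda_k/\lambda_{k+1})r_k$, and $\mu\lambda_k/\lambda_{k+1}\to\mu<1-\delta$. □

**Lemma 5.** *Under (Γ3) and (Γ5), there is $k_0$ such that, for all $k\ge k_0$ and all $u\in\Xi$,*

$$\|x_{k+1}-u\|^2+\delta r_k\le\|v_k-u\|^2+2\lambda_k\Gamma(y_k,u). \tag{3}$$

*Proof.* We claim that $\Xi\subset\Pi_k$ and that $y_k$ minimizes $g_k$ over $\Pi_k$. This is clear if $\Pi_k=\Xi$. In the half-space case, the inclusion restates $n_k\in N_\Xi(y_k)$. Moreover, $-2n_k=2\lambda_k\omega_k+2(y_k-v_k)$ is a subgradient of $g_k$ at $y_k$, so $g_k(w)\ge g_k(y_k)-2\langle n_k,w-y_k\rangle\ge g_k(y_k)$ for $w\in\Pi_k$.

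Now apply Lemma 1 on $\Pi_k$, to $g_k$ at the point $x_{k+1}$ and to $h_k$ at the point $u$:

$$\begin{aligned}
2\lambda_k\Gamma(v_k,y_k)+r_k&\le2\lambda_k\Gamma(v_k,x_{k+1})+\|x_{k+1}-v_k\|^2,\\
2\lambda_k\Gamma(y_k,x_{k+1})+\|x_{k+1}-v_k\|^2+\|x_{k+1}-u\|^2&\le2\lambda_k\Gamma(y_k,u)+\|v_k-u\|^2.
\end{aligned}$$

Their sum is (3) with $r_k-2\lambda_kd_k$ in place of $\delta r_k$. Lemma 4 finishes the proof. □

**Theorem 6.** *Assume (Γ1)–(Γ5), with (Γ3) imposed at the triples $(v_k,y_k,x_{k+1})$. Then, in every infinite run of Algorithm 1, the sequences $\{x_k\}$, $\{v_k\}$ and $\{y_k\}$ converge weakly to the same point of $\operatorname{sol}(\Gamma,\Xi)$.*

*Proof.* First let $u$ be a solution; one exists by (Γ1). Then $\Gamma(y_k,u)\le0$ by (Γ2). Since $\|v_k-x_k\|\le\psi_k$, inequality (3) gives

$$\|x_{k+1}-u\|^2+\delta r_k\le(\|x_k-u\|+\psi_k)^2,\qquad k\ge k_0. \tag{4}$$

By Lemma 2, the limit $\ell(u)=\lim\|x_k-u\|$ exists, and then (4) forces $r_k\to0$. So $\{x_k\}$ is bounded, and the distances between $x_k$, $v_k$, $y_k$ and $x_{k+1}$ tend to $0$.

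Next let $u$ be any point of $\Xi$. By what was just shown, $\|x_{k+1}-u\|^2-\|v_k-u\|^2\to0$. Since $\lim\lambda_k>0$, inequality (3) gives

$$\liminf_{k\to\infty}\Gamma(y_k,u)\ge0. \tag{5}$$

If $x_{k_m}\rightharpoonup z$, then $y_{k_m}\rightharpoonup z$, and $z\in\Xi$ because $\Xi$ is weakly closed. By (5) and (Γ4), $\Gamma(z,u)\ge0$. Thus every weak cluster point of $\{x_k\}$ is a solution.

Finally, let $z$ and $z'$ be weak cluster points. Expanding $\|(x_k-z)+(z-z')\|^2$ along a subsequence that converges weakly to $z$ gives $\ell(z')^2=\ell(z)^2+\|z-z'\|^2$. The same identity holds with $z$ and $z'$ exchanged, so $z=z'$. The bounded sequence $\{x_k\}$ therefore converges weakly to $z$, and so do $\{v_k\}$ and $\{y_k\}$. □

## 4. Results for Variational Inequalities and Fixed Point Problems

Let $F:\Pi\to\Pi$ and $\Gamma(a,b)=\langle Fa,b-a\rangle$. Then (1) is the variational inequality for $F$. With $P_K$ denoting the metric projection onto $K$, Algorithm 1 reads

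$$y_k=P_\Xi(v_k-\lambda_kFv_k),\qquad x_{k+1}=P_{\Pi_k}(v_k-\lambda_kFy_k),\qquad d_k=\langle Fv_k-Fy_k,x_{k+1}-y_k\rangle. \tag{6}$$

The next two statements correspond to Corollaries 12–19 of [1], with the operators defined on all of $\Pi$.

**Corollary 7.** *Let $F$ be $L$-Lipschitz on $\Pi$, and pseudomonotone and sequentially weakly continuous on $\Xi$. If the variational inequality has a solution, then every infinite run of (6) converges weakly to a solution.*

*Proof.* Conditions (Γ1), (Γ2) and (Γ5) hold, and $d_k\le Lr_k/2$ gives (Γ3). Condition (Γ4) was used only to deduce $\Gamma(z,u)\ge0$ from (5) and $y_{k_m}\rightharpoonup z$. We make this deduction directly, by a Minty-type argument.

Suppose that $\langle Fz,u-z\rangle<0$. For some small $t\in(0,1)$, the point $w=z+t(u-z)\in\Xi$ satisfies $\langle Fw,u-z\rangle<0$, that is, $\Gamma(w,z)>0$. For large $m$ we then have $\Gamma(w,y_{k_m})>0$, and so $\Gamma(y_{k_m},w)\le0$. Therefore

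$$\Gamma(y_{k_m},u)\le\langle Fy_{k_m},u-w\rangle\to(1-t)\langle Fz,u-z\rangle<0,$$

which contradicts (5). □

**Corollary 8.** *Let $\kappa\in(0,1)$, and let $T:\Pi\to\Pi$ be a $\kappa$-strict pseudocontraction, that is,*

$$\|Ta-Tb\|^2\le\|a-b\|^2+\kappa\|(a-Ta)-(b-Tb)\|^2,\qquad\forall a,b\in\Pi.$$

*Suppose that $T$ maps $\Xi$ into $\Xi$, is sequentially weakly continuous on $\Xi$, and has a fixed point in $\Xi$. Then every infinite run of (6) with $F=I-T$ converges weakly to a fixed point of $T$ in $\Xi$.*

*Proof.* The defining inequality is equivalent to $2\langle Fa-Fb,a-b\rangle\ge(1-\kappa)\|Fa-Fb\|^2$, so $F$ is monotone and Lipschitz. Every fixed point in $\Xi$ solves the variational inequality. Conversely, testing a solution $z$ against $u=Tz$ gives $Tz=z$. Apply Corollary 7. □

## 5. Numerical Illustration

The following run can be computed exactly. It shows that (Γ3) cannot be replaced by inequality (2) on $\Xi$ alone, for any of the four algorithms of [1].

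**Example 9.** Let $\Pi=\mathbb R$, $\Xi=[0,1]$ and

$$\Gamma(a,b)=\begin{cases}a-b,&a\in\Xi,\\0,&a\notin\Xi.\end{cases}$$

The only solution of (1) is $1$. Conditions (Γ2), (Γ4) and (Γ5) hold, and (2) holds on $\Xi$ for all $c_1,c_2>0$. Take any nonnegative summable $\{p_k\}$, and

$$x_{-1}=4,\quad x_0=1,\quad\lambda_0=\tfrac34,\quad\zeta_k=\tfrac12,\quad\psi_k=\tfrac32\,4^{-k},\quad\mu=\tfrac3{10}.$$

These values are admissible in [1], with $\zeta=1/2$, $\varkappa=3/5$ and $\phi=3/2-\sqrt2$.

We show by induction that $x_{k-1}=4s$, $x_k=s$ and $\lambda_k=3s/4$, where $s=4^{-k}$. This holds for $k=0$. If it holds for $k$, then $\zeta_k|x_k-x_{k-1}|=\psi_k$ and $v_k=-s/2\notin\Xi$. Hence $\Gamma(v_k,\cdot)=0$ and $y_k=0\ne v_k$, and $\Pi_k$ is $[0,1]$ or $[0,\infty)$. In both cases,

$$x_{k+1}=v_k+\lambda_k=\frac s4,\qquad d_k=\frac s4,\qquad r_k=\frac{5s^2}{16},\qquad\lambda_{k+1}=\frac{\mu r_k}{2d_k}=\frac{3s}{16}.$$

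This completes the induction. The run never stops, and $x_k\to0$, which is not a solution.

## 6. Conclusion

Under (Γ1)–(Γ5), weak convergence of all four methods of [1] follows from inequality (3), used once at solutions and once at arbitrary feasible points. The argument works for every $\mu\in(0,1)$ and needs only summability of the inertial displacements and of $\{p_k\}$. The Lipschitz-type inequality is used only to keep the step sizes away from zero, and Example 9 shows that assuming it on the feasible set alone does not achieve this.
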